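# Mismatched Estimation and Relative Entropy: A Proof by Change of Measure

Claude

*Autonomous unpublished manuscript*

***Abstract*—Verdú's formula expresses the relative entropy $D(P\|Q)$ as half the integral, over signal-to-noise ratio (SNR), of the excess mean-square error caused by using the prior $Q$ for a signal with distribution $P$ in Gaussian noise. We give a short, self-contained proof. With the signal and noise held fixed, the log-likelihood ratio of the observation is differentiated once in the SNR. The conditional means of this derivative under $P$ and under $Q$ differ by half the squared distance between the two estimators, and the formula follows by integration. No incremental channel, heat equation, integration by parts, or stochastic calculus is needed. The proof covers all probability measures on $\mathbb R^n$, with no moment assumptions and with both sides allowed to be infinite. It also gives the corresponding formula for $f$-divergences with convex, twice continuously differentiable $f$.**

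***Index Terms*—Change of measure, $f$-divergence, Gaussian noise, minimum mean-square error (MMSE), mismatched estimation, relative entropy.**

## I. Introduction

Relative entropy is tied to mean-square estimation by the formula of Verdú [1, Th. 1]

$$D(P\|Q)=\frac12\int_0^\infty \big(\mathsf{mse}_Q(\gamma)-\mathsf{mmse}(\gamma)\big)\,\mathrm d\gamma . \tag{1}$$

Here a signal $X$ with distribution $P$ is observed as $Y_\gamma=\sqrt\gamma X+N$, where $N$ is independent standard Gaussian noise. The integrand is the excess error of the conditional mean computed with $Q$ in place of $P$. Logarithms are natural. The formula is given in [1] for random variables and vectors with finite second moments. Its finite-SNR form contains the relation between mutual information and MMSE of Guo, Shamai, and Verdú [2].

The earlier proofs that we know are of three kinds.

- *Incremental channel.* The proof in [1] uses the chain rule and a low-SNR expansion of relative entropy, which rests on a theorem of [3]. It also needs an interchange of limit and expectation, for which it refers to other work.
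- *Stochastic calculus.* Weissman [4] and Venkat and Weissman [5, Prop. 2] embed the observations in a continuous-time channel and use Girsanov's theorem and Itô integrals.
- *Integration by parts.* One differentiates the divergence between the output densities and integrates by parts, usually after applying the heat equation [6]–[8]. See also [9] for a point mass $P$. The formal calculation is short, but the differentiation and the vanishing of boundary terms have to be justified. Klartag and Ordentlich [10, Prop. 1.5] do so when $D(P\|Q)<\infty$ and $Q$ has a finite fourth moment. Lee and Ma [11, App. A] do so for compact supports, through several domination and growth lemmas. To reach (1), one must also find the limits of the divergence at zero and infinite SNR.

This paper gives a proof that needs only Bayes' rule and basic integration theory. Let $\Lambda_\gamma$ be the log-likelihood ratio of the observation, and let $\dot\Lambda_\gamma$ be its derivative in $\gamma$ with $X$ and $N$ fixed. The proof is built on the identity

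$$\mathsf E_P[\dot\Lambda_\gamma\,|\,Y_\gamma]-\mathsf E_Q[\dot\Lambda_\gamma\,|\,Y_\gamma]=\frac12\big\|\mathsf E_P[X|Y_\gamma]-\mathsf E_Q[X|Y_\gamma]\big\|^2 . \tag{2}$$

We integrate (2) first where $\Lambda_\gamma$ is bounded. There the two output distributions are comparable, so the only moment needed is the variance of the noise.

Several ingredients come from earlier work. Differentiation with $X$ and $N$ fixed was used in the matched case by Venkat and Weissman [5, Lemma 11] and by Han and Song [12]. Our Lemma 1 is essentially their calculation, written in terms of the noise. The functional that we differentiate is the one in the Legendre representation of relative entropy [13]. Our truncation is a form of the classical integral representation of $f$-divergences [14]. The closest mismatched calculations are [11, eq. (A.6)] and the transport identity [15, Lemma 2.21], which obtain the analogous inner product by integrating by parts. Our contribution is to combine (2) with the truncation, which removes both the integration by parts and the estimates that accompany it.

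Section II states the theorem, and Section III proves it. Section IV extends it to $f$-divergences, and Section V restates that extension in terms of relative Fisher information.

## II. The Formula

We treat vectors from the outset, since this adds no work. Let $P$ and $Q$ be Borel probability measures on $\mathbb R^n$. As usual, $D(P\|Q)=\int\log\frac{\mathrm dP}{\mathrm dQ}\,\mathrm dP$ if $P\ll Q$, and $D(P\|Q)=\infty$ otherwise. Let $N$ be independent of $X$, with the standard Gaussian density $\phi$ on $\mathbb R^n$, and put

$$Y_\gamma=\sqrt\gamma\,X+N,\qquad 0<\gamma<\infty. \tag{3}$$

We write $\mathsf E_R$ for expectation when $X$ has distribution $R$. In that case $Y_\gamma$ has the positive density

$$r_\gamma(y)=\int\phi(y-\sqrt\gamma\,x)\,\mathrm dR(x), \tag{4}$$

and Bayes' rule defines conditional expectations at every $y$:

$$\mathsf E_R[h(X,N)\,|\,Y_\gamma=y]=\frac1{r_\gamma(y)}\int h(x,y-\sqrt\gamma\,x)\,\phi(y-\sqrt\gamma\,x)\,\mathrm dR(x). \tag{5}$$

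The Gaussian factor makes all conditional moments of $X$ and $N$ finite, whatever $R$ is. For $R=P$ and $R=Q$, we denote the distributions of $Y_\gamma$ by $P_\gamma,Q_\gamma$ and their densities by $p_\gamma,q_\gamma$.

The mismatched and matched errors are

$$\mathsf{mse}_Q(\gamma)=\mathsf E_P\big[\|X-\mathsf E_Q[X|Y_\gamma]\|^2\big],\qquad \mathsf{mmse}(\gamma)=\mathsf{mse}_P(\gamma). \tag{6}$$

For any estimator $g$, expanding the square conditionally on $Y_\gamma$ gives

$$\mathsf E_P\big[\|X-g(Y_\gamma)\|^2\big]=\mathsf{mmse}(\gamma)+\mathsf E_P\big[\|\mathsf E_P[X|Y_\gamma]-g(Y_\gamma)\|^2\big]. \tag{7}$$

The choice $g(y)=y/\sqrt\gamma$ shows that $\mathsf{mmse}(\gamma)\le n/\gamma$, so the integrand in (1) is always defined. Taking $g$ to be the mismatched estimator gives

$$\mathsf{mse}_Q(\gamma)-\mathsf{mmse}(\gamma)=\mathsf E_P\big[\|\Delta_\gamma\|^2\big],\qquad \Delta_\gamma=\mathsf E_P[X|Y_\gamma]-\mathsf E_Q[X|Y_\gamma]. \tag{8}$$

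To include the noiseless case, set $Y_\infty=X$, $P_\infty=P$, and $Q_\infty=Q$.

*Theorem 1:* For all probability measures $P,Q$ on $\mathbb R^n$ and all $0<\mathsf{snr}\le\infty$,

$$D(P_{\mathsf{snr}}\|Q_{\mathsf{snr}})=\frac12\int_0^{\mathsf{snr}}\big(\mathsf{mse}_Q(\gamma)-\mathsf{mmse}(\gamma)\big)\,\mathrm d\gamma \tag{9}$$

as an equality in $[0,\infty]$. In particular, (1) holds.

This includes the main theorem of [1], its finite-SNR form [1, eq. (24)], and its multivariate form.

As in [1], a signal in another measurable space $(\mathcal A,\mathcal F)$ is handled by applying the theorem to $\psi(X)$, where $\psi:\mathcal A\to\mathbb R^n$ generates $\mathcal F$. Densities are then functions of $\psi$, so relative entropy is preserved. On a standard Borel space every measurable one-to-one $\psi$ qualifies, because it maps measurable sets to Borel sets (the Lusin–Souslin theorem).

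## III. Proof

*Proof:* Let $p_\infty$ and $q_\infty=2-p_\infty$ be densities of $P$ and $Q$ with respect to $M=(P+Q)/2$, with values in $[0,2]$. Define

$$\Lambda_\gamma=\log\frac{p_\gamma(Y_\gamma)}{q_\gamma(Y_\gamma)},\qquad 0<\gamma\le\infty, \tag{10}$$

where $\Lambda_\infty$ may take the values $\pm\infty$. For finite $\gamma$ and any $P_\gamma$-integrable $G$, we have the change of measure

$$\mathsf E_Q\big[e^{\Lambda_\gamma}G(Y_\gamma)\big]=\mathsf E_P[G(Y_\gamma)]. \tag{11}$$

Hence

$$D(P_\gamma\|Q_\gamma)=\mathsf E_P[\Lambda_\gamma]-\mathsf E_Q\big[e^{\Lambda_\gamma}-1\big]. \tag{12}$$

The second expectation is zero. We keep it because differentiating inside it supplies the second term of (2). We will differentiate a bounded version of (12), using two lemmas that are proved at the end of the section.

*Lemma 1:* For each value of $(X,N)$, the function $\gamma\mapsto\Lambda_\gamma$ tends to $0$ as $\gamma\to0$ and is continuously differentiable on $(0,\infty)$, with

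$$2\gamma\,\dot\Lambda_\gamma=N\cdot U_\gamma-V_\gamma, \tag{13}$$

where

$$U_\gamma=\mathsf E_P[N|Y_\gamma]-\mathsf E_Q[N|Y_\gamma],\qquad V_\gamma=\mathsf E_P\big[\|N\|^2\big|Y_\gamma\big]-\mathsf E_Q\big[\|N\|^2\big|Y_\gamma\big].$$

*Lemma 2:* As $\gamma\to\infty$, $\Lambda_\gamma\to\Lambda_\infty$ in probability, in the topology of $[-\infty,\infty]$, under both $P$ and $Q$.

Both $U_\gamma$ and $V_\gamma$ are functions of $Y_\gamma$. So when we subtract the two conditional means of (13), $V_\gamma$ cancels:

$$\mathsf E_P[\dot\Lambda_\gamma|Y_\gamma]-\mathsf E_Q[\dot\Lambda_\gamma|Y_\gamma]=\frac{\|U_\gamma\|^2}{2\gamma}=\frac12\|\Delta_\gamma\|^2 . \tag{14}$$

The last equality holds because $N=Y_\gamma-\sqrt\gamma X$ gives $U_\gamma=-\sqrt\gamma\,\Delta_\gamma$. This proves (2).

Now take a continuous function $w\ge0$ that vanishes outside some interval $[-k,k]$. The bounded version of (12) is

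$$F_w(\gamma)=\mathsf E_P\left[\int_0^{\Lambda_\gamma}w(u)\,\mathrm du\right]-\mathsf E_Q\left[\int_0^{\Lambda_\gamma}e^uw(u)\,\mathrm du\right],\qquad 0<\gamma\le\infty. \tag{15}$$

For $0<a<b<\infty$,

$$\begin{aligned}
F_w(b)-F_w(a)&=\int_a^b\Big(\mathsf E_P\big[w(\Lambda_\gamma)\dot\Lambda_\gamma\big]-\mathsf E_Q\big[e^{\Lambda_\gamma}w(\Lambda_\gamma)\dot\Lambda_\gamma\big]\Big)\mathrm d\gamma &&(16)\\
&=\int_a^b\mathsf E_P\Big[w(\Lambda_\gamma)\big(\mathsf E_P[\dot\Lambda_\gamma|Y_\gamma]-\mathsf E_Q[\dot\Lambda_\gamma|Y_\gamma]\big)\Big]\mathrm d\gamma &&(17)\\
&=\frac12\int_a^b\mathsf E_P\big[w(\Lambda_\gamma)\|\Delta_\gamma\|^2\big]\,\mathrm d\gamma . &&(18)
\end{aligned}$$

Here (16) is the fundamental theorem of calculus followed by Fubini's theorem. For (17), condition on $Y_\gamma$ and apply (11). Then (18) is (14).

To justify Fubini's theorem, note that (13) and Jensen's inequality give

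$$2\gamma|\dot\Lambda_\gamma|\le\|N\|^2+\tfrac32\,\mathsf E_P\big[\|N\|^2\big|Y_\gamma\big]+\tfrac32\,\mathsf E_Q\big[\|N\|^2\big|Y_\gamma\big]. \tag{19}$$

Each conditional expectation has mean $n$ under its own measure. On the event $\{|\Lambda_\gamma|\le k\}$, passing to the other measure costs at most a factor $e^k$. Thus $|\dot\Lambda_\gamma|\,1\{|\Lambda_\gamma|\le k\}$ has mean at most $2ne^k/\gamma$ under both measures. This suffices, since $w(u)$ and $e^uw(u)$ are bounded and vanish for $|u|>k$.

The inner integrals in (15) are bounded continuous functions of $\Lambda_\gamma\in[-\infty,\infty]$ that vanish at $0$. By the lemmas and bounded convergence, $F_w(a)\to0$ as $a\to0$, and $F_w(b)\to F_w(\infty)$ as $b\to\infty$. Taking these limits in (18), and writing (15) in terms of densities, we obtain for $0<b\le\infty$

$$\int\left(\int_0^{\log(p_b/q_b)}(p_b-e^uq_b)\,w(u)\,\mathrm du\right)\mathrm d\mu=\frac12\int_0^b\mathsf E_P\big[w(\Lambda_\gamma)\|\Delta_\gamma\|^2\big]\,\mathrm d\gamma, \tag{20}$$

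where $\mu$ is Lebesgue measure if $b<\infty$, and $\mu=M$ if $b=\infty$.

Finally, let $w$ increase to $1$ along a sequence. Between the limits of the inner integral, $p_b-e^uq_b$ has the same sign as the upper limit. That integral is therefore nonnegative, and it increases to

$$p_b\log\frac{p_b}{q_b}-p_b+q_b, \tag{21}$$

read as $q_b$ where $p_b=0$ and as $\infty$ where $q_b=0$. The $\mu$-integral of (21) is $D(P_b\|Q_b)$. Monotone convergence on both sides of (20), together with (8), gives (9). □

*Proof (Lemma 1):* Fix $(X,N)$. For $x\in\mathbb R^n$, put

$$z=Y_\gamma-\sqrt\gamma\,x=N+\sqrt\gamma\,(X-x),$$

so that $r_\gamma(Y_\gamma)=\int\phi(z)\,\mathrm dR(x)$. By bounded convergence, this tends to $\phi(N)$ as $\gamma\to0$ for every $R$. Hence $\Lambda_\gamma\to0$.

Since $2\gamma\dot z=z-N$ and $\nabla\phi(z)=-z\phi(z)$,

$$2\gamma\frac{\mathrm d}{\mathrm d\gamma}\phi(z)=\big(N\cdot z-\|z\|^2\big)\phi(z). \tag{22}$$

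The right side is a bounded continuous function of $z$. We may therefore differentiate under the integral over $x$, and the derivative is continuous. By (5),

$$2\gamma\frac{\mathrm d}{\mathrm d\gamma}\log r_\gamma(Y_\gamma)=N\cdot\mathsf E_R[N|Y_\gamma]-\mathsf E_R\big[\|N\|^2\big|Y_\gamma\big]. \tag{23}$$

Subtract the case $R=Q$ from the case $R=P$. □

*Proof (Lemma 2):* Put $T=p_\infty(X)$. By (10) and (5),

$$T=\frac2{1+e^{-\Lambda_\infty}},\qquad \mathsf E_M[T|Y_\gamma]=\frac2{1+e^{-\Lambda_\gamma}}. \tag{24}$$

The conditional mean minimizes the mean-square error, and $Y_\gamma/\sqrt\gamma\to X$. So for every bounded continuous $g$, as $\gamma\to\infty$,

$$\mathsf E_M\big[(T-\mathsf E_M[T|Y_\gamma])^2\big]\le\mathsf E_M\big[(T-g(Y_\gamma/\sqrt\gamma))^2\big]\longrightarrow\int(p_\infty-g)^2\,\mathrm dM. \tag{25}$$

Such functions $g$ are dense in $L^2(M)$, so the left side tends to $0$. The lemma follows from (24), since $P,Q\le2M$. □

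## IV. $f$-Divergences

Only the last step of the proof was specific to relative entropy. Let $f$ be convex on $(0,\infty)$ with $f(1)=0$. For distributions with densities $p,q$ with respect to $\mu$, the $f$-divergence is $D_f=\int q\,f(p/q)\,\mathrm d\mu$. The usual conventions apply: $f(0)=f(0+)$ and $0\,f(p/0)=p\lim_{t\to\infty}f(t)/t$. Write $L_\gamma=e^{\Lambda_\gamma}$.

*Theorem 2:* Let $f$ be convex and twice continuously differentiable on $(0,\infty)$, with $f(1)=0$. For all probability measures $P,Q$ on $\mathbb R^n$ and all $0<\mathsf{snr}\le\infty$,

$$D_f(P_{\mathsf{snr}}\|Q_{\mathsf{snr}})=\frac12\int_0^{\mathsf{snr}}\mathsf E_P\big[L_\gamma f''(L_\gamma)\,\|\Delta_\gamma\|^2\big]\,\mathrm d\gamma \tag{26}$$

as an equality in $[0,\infty]$.

*Proof:* In (20), let $w(u)$ increase to $e^uf''(e^u)$. By Taylor's formula, the inner integral on the left increases to

$$\int_1^{p_b/q_b}(p_b-tq_b)f''(t)\,\mathrm dt=q_b\,f(p_b/q_b)-f'(1)(p_b-q_b). \tag{27}$$

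This equality extends to $p_b=0$ or $q_b=0$ by letting that variable decrease to zero. The last term has $\mu$-integral zero, so monotone convergence gives (26). □

Differential forms of (26) are known under additional assumptions [8], [10], [11].

## V. Relative Fisher Information

Let $P^{(s)}=P*\mathcal N(0,sI)$ and $Q^{(s)}=Q*\mathcal N(0,sI)$ for $s\ge0$. For $s>0$, let $\rho_s$ be the ratio of their densities. With $f$ as in Theorem 2, define

$$J_f(s)=\int f''(\rho_s)\,\|\nabla\rho_s\|^2\,\mathrm dQ^{(s)}. \tag{28}$$

For $f(t)=t\log t$, this is the relative Fisher information.

Differentiating (4) in $y$ gives $\nabla\log(p_\gamma/q_\gamma)(Y_\gamma)=-U_\gamma=\sqrt\gamma\,\Delta_\gamma$. Also, $\rho_{1/\gamma}(y)=(p_\gamma/q_\gamma)(\sqrt\gamma\,y)$. Hence $J_f(1/\gamma)$ is $\gamma^2$ times the expectation in (26). Substituting $s=1/\gamma$, we obtain, for all $P,Q$ and all $t\ge0$,

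$$D_f\big(P^{(t)}\big\|Q^{(t)}\big)=\frac12\int_t^\infty J_f(s)\,\mathrm ds. \tag{29}$$

For relative entropy and $t=0$, this is [1, eq. (87)].

If $D_f(P\|Q)<\infty$, then (29) shows that its left side is absolutely continuous in $t$, with derivative $-J_f(t)/2$ almost everywhere. Klartag and Ordentlich [10, Props. 1.5 and 1.10] obtain this derivative at every $t>0$ for relative entropy and for power divergences of order greater than one, assuming also that $Q$ has a finite fourth moment. They suggest that it should hold for all smooth convex $f$. Equation (29) proves the integrated form of that statement without the moment assumption. We do not claim differentiability at every $t$.

## VI. Conclusion

Three elementary facts do the work in this proof of Verdú's formula:

- Given the observation, the derivative of the log-likelihood ratio is affine in the noise. Subtracting its two conditional means produces the squared distance between the estimators. This replaces the low-SNR expansion, the Itô calculus, or the integration by parts of earlier proofs.
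- Where the log-likelihood ratio is bounded, a function of the observation that is integrable under one prior is integrable under the other. This replaces tail estimates for the mismatched posterior, and it removes the moment assumptions.
- The truncated divergence involves only bounded functions, so both ends of the SNR range are handled by bounded convergence. Neither the data processing inequality nor the semicontinuity of relative entropy is used, and infinite divergence needs no separate argument.
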